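\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\d{{\rm d}}
\def\pr{{\rm pr}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}

\begin{document}
\title{\bf Information operators in semiparametric models: a second multiplier, closed range, and the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a large class of semiparametric likelihoods, Mao (2018) expressed the information operator as a multiplication operator plus an integral operator. When the multiplier is not bounded away from zero, this does not decide whether the efficient information is positive. We extend the formula to likelihoods that contain averages of the nuisance density over random windows. For a nuisance measure on an interval, we then extract a second multiplier from the integral part. If on each piece of a finite partition one of the two multipliers is uniformly positive, the score operator has closed range on a Hilbert space with an explicit norm. In that space a least favorable direction always exists, and local identifiability is necessary and sufficient for positive information. We also find the asymptotics of the eigenvalues of the information operator, with exact constants, and an integral test for a functional to have a finite information bound. Applications include interval-censored and panel count data in which examinations may be arbitrarily close together.
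\end{abstract}

\section{Introduction}
In a smooth parametric model, the efficient information for a parameter $\theta$ is the covariance matrix of the residual from regressing its score on the nuisance scores. It is singular exactly when a nontrivial combination of the scores for $\theta$ is itself a nuisance score. Positive information is thus the same as local identifiability. The reason is that the nuisance scores span a closed space.

Now let the model be $\{P_{\theta,\eta}\}$, with densities $p_{\theta,\eta}$, where $\theta\in\mathbb R^p$ and $\eta$ ranges over finite measures or over probability measures on a standard Borel space. Put $\dot H=L_2(\eta)$ in the first case and $\dot H=L_2^0(\eta)$, the subspace of mean-zero functions, in the second. We fix the true parameter and omit it from subscripts. Write $\dot l$ for the score for $\theta$, and $Ba$ for the score of the path $(1+ta)\d\eta$. The efficient information $\tilde I$ is the covariance matrix of the residual of $\dot l$ after projection onto the \emph{closure} of $B\dot H$ \citep{bickel,vdv98}. The parametric argument fails unless this closure can be described.

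\citet[Theorem 1]{mao} considered log-likelihoods
\begin{equation}\label{eq:mao}
\log p_{\theta,\eta}=f_0(\theta)+f\left\{\int g(u;\theta)\d\eta(u)\right\}+L(\log\dot\eta),
\end{equation}
where $\dot\eta$ is the density of $\eta$, the functional $L$ is linear, and all terms depend on the data. He showed that $B^*B$ is multiplication by a function $\gamma$ plus an integral operator with a kernel $\kappa$, both found by differentiating $f$. He distinguished two categories of models.
\begin{description}
\item[] Category 1: $\gamma$ is bounded above and away from zero, and the integral operator is compact. Then $B\dot H$ is closed and local identifiability gives $\tilde I>0$. For right-censored data, a general likelihood theory is given by \citet{zl10}.
\item[] Category 2: $\gamma=0$ and $B^*B$ is compact. Here Corollary 1 of \citet{mao} assumes, besides local identifiability, that the normal equation $B^*B\tilde a=B^*\dot l$ has a solution in $\dot H$. Least favorable directions have been constructed one model at a time, for smooth designs whose consecutive examinations are separated by a fixed distance \citep{hw97,wz07,zml16,gu}. \citet{gg99} removed the separation in the one-sample problem with two examinations, for sufficiently smooth functionals.
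\end{description}
A model in which $\gamma$ vanishes only on part of the space is in neither category. In Category 2 the normal equation can be unsolvable, and $\tilde I$ may then be either positive or zero (\S\,\ref{sec:cs}). General criteria for positive information are known \citep{vdv91,esc,perez}, but they are phrased in terms of ranges of operators, which remain to be found in each model.

We improve the theorem of \citet{mao} in three ways. First, we show that $L$ in \eqref{eq:mao} must be a sum of evaluations at observed points, and we extend the formula to likelihoods in which these points are replaced by arbitrary random windows (Lemma \ref{lem:points} and Theorem \ref{thm:formula}). Second, when $\eta$ lives on an interval and $g$ has bounded variation, we resolve the integral part further and obtain a second multiplier $\gamma_1$. Positivity of $\gamma$ or $\gamma_1$ identifies the closure of $B\dot H$. This restores the parametric equivalence, with no assumption on the normal equation and no separation (Theorem \ref{thm:range} and Corollary \ref{cor:pd}). Third, we determine the asymptotics of the spectrum of $B^*B$ (Theorem \ref{thm:spec}). The two categories turn out to be joined by a continuum of orders. In particular, $\eta[0,t]$ can have a finite information bound although $\gamma=0$ and $B^*B$ is compact (Corollary \ref{cor:fun} and \S\,\ref{sec:tm}).

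Several ideas are borrowed. The use of the second Bartlett identity is Mao's. Passing from a direction to its primitive is standard for interval censoring \citep{gw92}, and the nonlocal operator below appears, for the one-sample problem, in the integral equation of \citet{gg99}. The spectral arguments follow the variational method of \citet{bs80}. The asymptotic formulas are of the type found by Krein for strings \citep[see][]{kk74} and by \citet{widom} for convolution kernels. We prove the versions that we need.

\section{The general formula}
The functional $L$ in \eqref{eq:mao} looks arbitrary, but the requirement that densities integrate to one leaves it little freedom. Proofs not given in the text are in the Appendix.

\begin{lemma}\label{lem:points}
Suppose that \eqref{eq:mao} holds, that the densities have a common support, that $\eta$ is nonatomic, that $f$ is continuous and that $g$ is $\eta$-integrable. Suppose also that, for some $\epsilon>0$ and some random variable $Y$ with $E(e^Y)<\infty$,
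\[
|L(b)|+\left|f\left(\int ge^b\d\eta\right)-f\left(\int g\,\d\eta\right)\right|\le Y
\]
for all measurable $b$ with $\sup|b|\le\epsilon$. Then there are finitely many distinct data-dependent points $u_1,\dots,u_N$ such that $L(b)=\sum_{i=1}^Nb(u_i)$ almost surely, for each bounded measurable $b$.
\end{lemma}

We therefore replace evaluation of $\dot\eta$ at a point by integration against a measure, and consider
\begin{equation}\label{eq:lik}
\log p_{\theta,\eta}=f\left\{\theta,\int g(u;\theta)\d\eta(u)\right\}+\sum_{i=1}^N\log\int k_i(u;\theta)\dot\eta(u)\d\nu_i(u).
\end{equation}
The function $f$, the vector $g$ and its finite dimension, the number $N$, the positive functions $k_i$ and the measures $\nu_i$ may all depend on the data. Let $\Pi_i$ be the probability measure proportional to $k_i\dot\eta\,\d\nu_i$. We call it the $i$th \emph{window}; it may be singular with respect to $\eta$. Write $\Pi_ia=\int a\,\d\Pi_i$ and $s_i=\partial\log k_i/\partial\theta$. Let $\dot f$ and $\ddot f$ be the gradient and Hessian of $f$ in its second argument, and let $\dot g=\partial g/\partial\theta^\T$. Finally, put $\phi(u)=\dot f^\T g(u)$, and let $\dot\phi(u)$ be its total derivative in $\theta$.

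The first condition spells out the smoothness that \citet{mao} also assumes.

\begin{condition}[Smoothness]\label{c:smooth}
For bounded $a,b\in\dot H$, the submodel with parameters $\theta$ and $(1+ta+t'b)\d\eta$ is a regular parametric model near the truth. Its log-likelihood is twice continuously differentiable, and derivatives may be taken under the integrals in \eqref{eq:lik} and, twice, under the integral in $\int p_{\theta,\eta}=1$. The variables $N$, $\sum_i\Pi_i|s_i|$, $\int(|\phi|+|\dot\phi|)\d\eta$ and $\iint|g(u)^\T\ddot fg(v)|\d\eta(u)\d\eta(v)$ have finite means.
\end{condition}

\begin{theorem}\label{thm:formula}
Under \eqref{eq:lik} and Condition \ref{c:smooth}, for bounded $a,b\in\dot H$,
\begin{align*}
\dot l&=\frac{\partial f}{\partial\theta}+\left(\int\dot g\,\d\eta\right)^\T\dot f+\sum_i\Pi_is_i,
\qquad Ba=\int\phi a\,\d\eta+\sum_i\Pi_ia,\\
E(\dot l\,Ba)&=-\int E(\dot\phi)a\,\d\eta-E\sum_i{\rm cov}_{\Pi_i}(s_i,a),\\
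E(Ba\,Bb)&=\Gamma(a,b)+\iint\kappa(u,v)a(u)b(v)\d\eta(u)\d\eta(v),
\end{align*}
where $\Gamma(a,b)=E\sum_i(\Pi_ia)(\Pi_ib)$ and $\kappa(u,v)=-E\{g(u)^\T\ddot fg(v)\}$. The measure $E\sum_i\Pi_i$ has $\eta$-density
\begin{equation}\label{eq:gbar}
\bar\gamma=\begin{cases}-E(\phi),&\dot H=L_2(\eta),\\
E(N)-E(\phi-\int\phi\,\d\eta),&\dot H=L_2^0(\eta).\end{cases}
\end{equation}
Moreover, $\int\gamma a^2\d\eta\le\Gamma(a,a)\le\int\bar\gamma a^2\d\eta$, where $\gamma$ is the $\eta$-density of the contribution to $E\sum_i\Pi_i$ from the windows that are point masses.
\end{theorem}

\begin{remark}
If all windows are point masses, then $\gamma=\bar\gamma$ and $\Gamma$ is multiplication by $\gamma$. This is the theorem of \citet{mao}, and it shows that his multiplier is the intensity of the exactly observed points. Outside the conditions of Lemma \ref{lem:points}, a term $L(\log\dot\eta)$ can simply be carried through the proof, where it adds $E\{L(ab)\}$ to $\Gamma(a,b)$. The term $E(N)$ in \eqref{eq:gbar} is missing from the statement in the version of \citet{mao} cited here. It is needed: for a direct observation from $\eta$ we have $f=0$ and $N=1$, and $B^*B$ is the identity.
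\end{remark}

For the rest of this section, $\eta$ lives on a compact interval and has a continuous, strictly increasing distribution function. Using that function as the time scale, we take the true $\eta$ to be Lebesgue measure on $[0,\tau]$. For $a\in\dot H$ write $A(t)=\int_0^ta(u)\d u$, and let $\|a\|$ be the $L_2$ norm. The letter $C$ denotes a finite constant that may change between occurrences.

\begin{condition}[Bounded variation]\label{c:bv}
(a) Each $\Pi_i$ is the uniform distribution on an interval $[U_i,V_i]$, or a point mass if $U_i=V_i$. Each component of $g$ satisfies $g_k(u)=G_k[u,\tau]$ almost everywhere, for a finite signed measure $G_k$. The total variations of
\[
\Phi=\sum_k\dot f_kG_k,\qquad \Psi=\sum_{k,l}\ddot f_{kl}\,G_k\otimes G_l
\]
have finite means. Put $R=-E(\Psi)$, and let $\Xi$ be the mean measure of the points $(U_i,V_i)$.

(b) There is a finite measure $\mu$ on $[0,\tau]$ such that $E|\Phi|\le C\mu$ and the restriction of $\Xi$ to $\{s<t\}$ has a density $q(s,t)$ with respect to $\mu\otimes\mu$. Further, $R$ is the sum of a measure $m(t)\d\mu(t)$ on the diagonal and a measure $r(s,t)\d\mu(s)\d\mu(t)$, where $m$ is bounded and $r$ is the kernel of a compact operator $K_r$ on $L_2(\mu)$.
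\end{condition}

Since $\kappa(u,v)=R([u,\tau]\times[v,\tau])$, the functions $m$ and $r$ come from the mixed derivative of $\kappa$. The operator $K_r$ is compact if $r$ is square integrable. By truncation and the Schur test, it is also compact if $r$ has \emph{uniformly integrable rows}, meaning that $\sup_t\int|r(s,t)|I\{|r(s,t)|>M\}\d\mu(s)\to0$ as $M\to\infty$. Atoms of $\mu$ accommodate fixed visits and windows that start at zero.

Extend $q$ symmetrically, and put $J(s,t)=q(s,t)/(t-s)^2$, with $J(t,t)=0$. The \emph{second multiplier} and its truncations are
\[
\gamma_1(t)=m(t)+\int J(s,t)\d\mu(s),\qquad
\gamma_1^M(t)=m(t)+\int\min\{J(s,t),M\}\d\mu(s).
\]
The value $\gamma_1(t)=\infty$ is allowed, and is typical when examinations are not separated.

\begin{condition}[Positive multiplier]\label{c:pos}
There are $c_0>0$, $M<\infty$ and points $0=t_0<\dots<t_k=\tau$ such that, on each $(t_{i-1},t_i)$, either $\gamma\ge c_0$ almost everywhere or $\gamma_1^M\ge c_0$ $\mu$-almost everywhere.
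\end{condition}

For an arbitrary pair $x=(a,A)$ of measurable functions, define
\begin{align*}
\Gamma(x)&=\int\gamma a^2\d u+\frac12\iint\{A(t)-A(s)\}^2J(s,t)\d\mu(s)\d\mu(t),\\
\|x\|_\cH^2&=\Gamma(x)+\int A^2\d\mu .
\end{align*}
The double integral is a Dirichlet form of jump type \citep{fot}. By Fatou's lemma, the pairs of finite norm form a Hilbert space, once pairs at distance zero are identified. We regard $a\in\dot H$ as the pair consisting of $a$ and its primitive, so that $\Gamma(a)=\Gamma(a,a)$, and we let $\cH$ be the closure of $\dot H$. If $\gamma$ is bounded away from zero, then $\cH=\dot H$. Where $\gamma$ vanishes, the component $A$ of an element of $\cH$ need not be continuous.

\begin{theorem}\label{thm:range}
Under Conditions \ref{c:smooth} and \ref{c:bv}, $B$ extends to a bounded operator on $\cH$. For $x=(a,A)\in\cH$,
\begin{align}
Bx&=\int A\,\d\Phi+\sum_{i:\,U_i=V_i}a(U_i)+\sum_{i:\,U_i<V_i}\frac{A(V_i)-A(U_i)}{V_i-U_i},\label{eq:Bx}\\
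E(Bx)^2&=\Gamma(x)+\int mA^2\d\mu+\langle A,K_rA\rangle_\mu.\label{eq:form}
\end{align}
If Condition \ref{c:pos} also holds, this operator has a finite-dimensional kernel and closed range. Consequently the closure of $B\dot H$ is exactly $B\cH$.
\end{theorem}

\begin{remark}
Suppose that $\gamma=0$, that $J$ is bounded and that $\mu$ has finitely many atoms. Then Condition \ref{c:pos} is also necessary for a finite-dimensional kernel and closed range. Indeed, $\cH$ is then a subspace of finite codimension in $L_2(\mu)$, with an equivalent norm, and \eqref{eq:form} is the form of multiplication by $\gamma_1$ plus a compact operator. Its essential spectrum is the essential range of $\gamma_1$ off the atoms. This range lies in $[0,\infty)$ because the form is nonnegative, and it must exclude zero.
\end{remark}

\begin{corollary}\label{cor:pd}
Under Conditions \ref{c:smooth}--\ref{c:pos}, the efficient score is $\dot l-B\tilde x$ for some $\tilde x\in\cH^p$. The matrix $\tilde I$ is positive definite if and only if the equation
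\begin{equation}\label{eq:id}
h^\T\dot l+Bx=0\quad\mbox{almost surely},\qquad h\in\mathbb R^p,\ x\in\cH,
\end{equation}
has no solution with $h\ne0$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:range}, the projection of each component of $\dot l$ lies in $B\cH$. The number $h^\T\tilde Ih$ is the squared distance from $h^\T\dot l$ to this closed space.
\end{proof}

We turn to the spectrum. Let $\lambda_n$ be the supremum, over $n$-dimensional subspaces of $\dot H$, of the minimum of $E(Ba)^2/\|a\|^2$ on the subspace. When $B^*B$ is compact, $\lambda_n$ is its $n$th largest eigenvalue. Put $\Delta(t)=\min(t,\tau-t)$. Call a measure $\Xi_0$ \emph{tame} if it is carried by $\{s<t\}$ and
\begin{equation}\label{eq:tame}
\int\{\Delta(s)+\Delta(t)\}^{1-\epsilon}(t-s)^{-2}\,\d\Xi_0(s,t)<\infty\quad\mbox{for some }\epsilon\in(0,1).
\end{equation}
Windows whose lengths are bounded away from zero give a tame measure. So do windows $[0,t]$ with density $O(t)$.

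\begin{condition}[Short windows]\label{c:short}
We have $\Xi=\Xi_0+\Xi_1$, where $\Xi_0$ is tame and $\Xi_1$ is the image under $(s,w)\mapsto(s,s+w)$ of a measure $c(s,w)\,\d s\,\d\rho(w)$ on $\{s\ge0,\ w\ge0,\ s+w\le\tau\}$. Here $\rho$ is a finite measure on $[0,\infty)$, and $c$ is continuous and nonnegative, with $c(\cdot,0)\not\equiv0$.
\end{condition}

Define
\[
\sigma(\xi)=\int\left\{\frac{\sin(\xi w/2)}{\xi w/2}\right\}^2\d\rho(w),
\]
with the integrand equal to one when $\xi w=0$. The function $c(t,0)\sigma(\xi)$ acts as a multiplier that depends on the frequency $\xi$ of the perturbation. Its limit as $\xi\to\infty$ is $c(t,0)\rho\{0\}=\gamma(t)$.

\begin{theorem}\label{thm:spec}
Suppose that Conditions \ref{c:smooth} and \ref{c:bv}(a) hold.
\begin{description}
\item[](a) If Condition \ref{c:bv}(b) holds and $\Xi$ is tame, then
\[
n^2\lambda_n\to\frac1{\pi^2}\left[\int_0^\tau\{\gamma_1(t)\dot\mu(t)\}^{1/2}\d t\right]^2,
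\]
where $\dot\mu$ is the density of the absolutely continuous part of $\mu$. The product $\gamma_1\dot\mu$ is nonnegative almost everywhere.
\item[](b) If Condition \ref{c:short} holds and $\int w^{-2}\d\rho(w)=\infty$, then
\[
\lambda_n\asymp\int\min\{1,(nw)^{-2}\}\d\rho(w).
\]
\item[](c) If, in addition to the conditions of (b), $\sigma$ is regularly varying at infinity with index $-\alpha<0$, then
\[
\lambda_n\sim\sigma(\pi n)\left\{\int_0^\tau c(t,0)^{1/\alpha}\d t\right\}^\alpha.
\]
\end{description}
\end{theorem}

Here $\asymp$ means that the ratio is bounded above and away from zero, and $\sim$ that it tends to one. Part (b) includes $\rho\{0\}>0$, for which $\lambda_n\asymp1$. In (b) and (c), the functions $f$ and $g$ affect the answer only through the law of the windows.

The function $\sigma$ also decides which functionals $\chi(\eta)=\int v\,\d\eta$ have a finite information bound, in the sense that
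\[
\left(\int va\,\d u\right)^2\le CE(h^\T\dot l+Ba)^2\qquad(h\in\mathbb R^p,\ a\in\dot H).
\]
This is pathwise differentiability, the usual prerequisite for regular estimation at the root-$n$ rate \citep{vdv91}.

\begin{corollary}\label{cor:fun}
Suppose that Conditions \ref{c:smooth}--\ref{c:short} hold and that \eqref{eq:id} has only the solution $(h,x)=0$. Let $O\subset(0,\tau)$ be an open interval on which $\mu$ is Lebesgue measure, $c(\cdot,0)$ is positive, and both marginals of $(t-s)^{-2}\d\Xi_0(s,t)$ have locally bounded densities. Let $v\in L_2$ be constant to the left, and zero to the right, of a compact interval $D\subset O$. Then $\chi$ has a finite information bound if and only if
\[
\int_{-\infty}^\infty\frac{|\widehat{v'}(\xi)|^2}{1+\xi^2\sigma(\xi)}\,\d\xi<\infty,
\]
where $\widehat{v'}$ is the Fourier transform of the distributional derivative of $v$ on $(0,\tau)$. In particular, for $t\in O$, the value $\eta[0,t]$ has a finite information bound if and only if $\int\{1+\xi^2\sigma(\xi)\}^{-1}\d\xi<\infty$.
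\end{corollary}

The last test is the one that decides whether the symmetric L\'evy process with exponent $\xi^2\sigma(\xi)$ hits points \citep{kesten}.

\section{Applications}
In \S\S\,\ref{sec:tm}--\ref{sec:panel}, $\eta=\Lambda$ is a baseline measure, and time is scaled so that its true value is $\Lambda(t)=t$. The measure $\mu$ is Lebesgue measure plus a unit atom at $0$, and a unit atom at $\tau$ if an examination takes place there with positive probability.

\subsection{Transformation models with interval-censored data}\label{sec:tm}
The following proposition verifies the conditions for many censored-data likelihoods at once.

\begin{proposition}\label{prop:check}
Suppose that
\begin{equation}\label{eq:points}
\log p_{\theta,\Lambda}=f\{\theta,\Lambda(S_1),\dots,\Lambda(S_k)\}+\sum_{i=1}^N\log\{\Lambda(V_i)-\Lambda(U_i)\},
\end{equation}
where a term with $U_i=V_i$ is read as $\log\dot\Lambda(U_i)$. Let $k$ and $N$ be bounded, and let the $S_j$ be distinct observed times that include all $U_i$ and $V_i$. Let the first two derivatives of $f$ be continuous and uniformly bounded on a fixed neighborhood of the true parameter. Suppose that the mean measure of the $S_j$ has a bounded $\mu$-density, and that the mean measure of the pairs $(S_j,S_l)$, $j\ne l$, has a $\mu\otimes\mu$-density with uniformly integrable rows. Then Conditions \ref{c:smooth} and \ref{c:bv} hold.

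Condition \ref{c:pos} holds as well if $[0,\tau]$ can be cut into finitely many intervals on each of which either $\gamma$ is bounded away from zero, or $q(s,t)/|t-s|$ is bounded away from zero near the diagonal.
\end{proposition}
\begin{proof}
In the submodels of Condition \ref{c:smooth}, the log-likelihood ratio and its first two derivatives are bounded, so dominated convergence applies. Take $G_j$ to be the unit mass at $S_j$. Then $E|\Phi|$ and $|m|\d\mu$ are bounded by a multiple of the first mean measure, and $|r|$ and $q$ by a multiple of the density of the second. On an interval of the second kind, there are $c_1,w_1>0$ such that $\gamma_1^M\ge\int_0^{w_1}\min(c_1/w,M)\d w-C$. This tends to infinity with $M$.
\end{proof}

Consider the model $\pr(T>t\mid Z)=\bar F\{e^{\theta^\T Z}\Lambda(t)\}$, where $Z$ is bounded and $\bar F$ is a known survival function on $[0,\infty)$ with three continuous derivatives and $\bar F'<0$. The Cox and proportional odds models are examples. The subject is examined at times $X_1<\dots<X_K\le\tau$, which are independent of $T$ given $Z$; put $X_0=0$. If $T$ falls between consecutive times $U$ and $V$, the likelihood is
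\[
\{\Lambda(V)-\Lambda(U)\}\,e^{\theta^\T Z}\int_0^1-\bar F'\big[e^{\theta^\T Z}\{(1-y)\Lambda(U)+y\Lambda(V)\}\big]\d y .
\]
The logarithm of the integral has bounded first and second derivatives, however small $V-U$ is. If $T>X_K$, the likelihood is $\bar F\{e^{\theta^\T Z}\Lambda(X_K)\}$. So \eqref{eq:points} holds. Exactly observed events correspond to $U=V$, and left truncation only adds an argument to $f$.

We work out two designs. In both, the examinations are independent of $Z$, ${\rm var}(Z)$ is nonsingular, no event is observed exactly, and the law of $X_1$ is equivalent to $\mu$ on $(0,\tau]$. On the event $T\le X_1$, the left side of \eqref{eq:id} is a nonzero multiple of $h^\T ZX_1+A(X_1)$. Hence \eqref{eq:id} forces $h=0$ and then $x=0$. Let $p_T$ denote the marginal density of $T$.

\medskip\noindent\emph{Two examinations.} Let $(X_1,X_2)$ have a density $\psi$ that is continuous and positive on $\{0\le s\le t\le\tau\}$. Proposition \ref{prop:check} applies. The windows $[0,X_1]$ are tame, and Condition \ref{c:short} holds with
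\[
\d\rho(w)=wI(w\le\tau)\d w,\qquad c(s,w)=\psi(s,s+w)\,\pr(s<T\le s+w)/w.
\]
Thus $\xi^2\sigma(\xi)=2\int_0^\tau w^{-1}\{1-\cos(\xi w)\}\d w\sim2\log\xi$, and Theorem \ref{thm:spec}(c) gives
\[
\lambda_n\sim\frac{2\log n}{\pi^2n^2}\left[\int_0^\tau\{\psi(t,t)p_T(t)\}^{1/2}\d t\right]^2 .
\]
A functional as in Corollary \ref{cor:fun} has a finite information bound if and only if
\[
\int|\widehat{v'}(\xi)|^2/\log(2+|\xi|)\,\d\xi<\infty.
\]
A logarithmic gain is known in the pointwise minimax rate for the one-sample problem \citep{birge}. The two displays are its counterparts for the spectrum and for functionals.

\medskip\noindent\emph{Heterogeneous visit rates.} Let the examinations take place at $\tau$ and at the points in $(0,\tau)$ of a Poisson process with a subject-specific rate $Y$. Suppose that $\pr(Y>y)=y^{-\alpha}$ for $y\ge1$, where $0<\alpha<2$. The interior windows have the form in Condition \ref{c:short}, with
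\[
\d\rho(w)=wE(Y^2e^{-Yw})\d w,\qquad c(s,w)=\pr(s<T\le s+w)/w ,
\]
and $\rho$ is a probability measure. Windows of length $w$ that touch $0$ or $\tau$ have density at most $CwE(Ye^{-Yw})$, which is bounded. They are tame, because $\int_0^\infty w^{-\epsilon}E(Ye^{-Yw})\d w\le CE(Y^\epsilon)<\infty$ for $\epsilon<\min(\alpha,1)$. Proposition \ref{prop:check} applies again, and
\[
\sigma(\xi)=E\left\{\frac{Y^2}{\xi^2}\log\left(1+\frac{\xi^2}{Y^2}\right)\right\}\sim C_\alpha\xi^{-\alpha},
\]
where $C_\alpha=\alpha\int_0^\infty y^{1-\alpha}\log(1+y^{-2})\d y=\alpha\pi/\{(2-\alpha)\sin(\alpha\pi/2)\}$. Therefore
\[
\lambda_n\sim C_\alpha(\pi n)^{-\alpha}\left\{\int_0^\tau p_T(t)^{1/\alpha}\d t\right\}^\alpha .
\]
Every subject has finitely many examinations, and for every $\alpha$ the model is of Category 2. Nevertheless, by Corollary \ref{cor:fun}, $\Lambda(t)$ has a finite information bound for $0<t<\tau$ if and only if $\alpha<1$.

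\subsection{The Cox model with current status data}\label{sec:cs}
This example shows that $\dot H$ cannot take the place of $\cH$ in Corollary \ref{cor:pd}. Let $\bar F(y)=e^{-y}$, $\theta=0$ and $\tau=1$, with a single examination $X$ that is uniform on $(0,1)$. Let $Z=I(X>1/2)+\varepsilon$, where $\varepsilon$ is bounded, has mean zero, and is independent of $X$. For $t>0$, direct calculation gives
\[
J(0,t)=(1-e^{-t})/t^2,\qquad\gamma_1(t)=1/(e^t-1),\qquad\gamma_1^M(t)=\min\{\gamma_1(t),m(t)+M\}.
\]
So Conditions \ref{c:smooth}--\ref{c:pos} hold, and $\cH$ consists of all $A$ with $\int_0^1t^{-1}A(t)^2\d t<\infty$.

The score $h\dot l+Bx$ is a nonzero multiple of $hZX+A(X)$. As in \citet{huang}, the least favorable direction is $\tilde A(t)=tE(Z\mid X=t)=tI(t>1/2)$, and
\[
\tilde I={\rm var}(\varepsilon)\int_0^1\frac{t^2}{e^t-1}\,\d t .
\]
Since $\tilde A$ is discontinuous and $B$ is one-to-one on $\cH$, the normal equation has no solution in $\dot H$. On the other hand, $hZX+A(X)=0$ with $A$ continuous forces $h=0$ and $A=0$. So the local identifiability condition of \citet{mao} holds whether or not $\varepsilon$ is degenerate, and it does not distinguish $\tilde I=0$ from $\tilde I>0$. Equation \eqref{eq:id} does: it has a solution with $h\ne0$ precisely when $\varepsilon=0$ almost surely.

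\subsection{Panel counts with a frailty}\label{sec:panel}
Let $W$ be a gamma frailty with mean one and variance $\varsigma>0$, independent of the bounded covariate $Z$ and of the examinations. Given these, let events follow a Poisson process with mean function $We^{\beta^\T Z}\Lambda(t)$. Only the counts between examinations are recorded, and $\theta=(\beta^\T,\varsigma)^\T$. Each of the $N$ recorded events contributes, as its window, the gap that contains it. Thus \eqref{eq:lik} holds with $g(u)=I(u\le X_K)$ and
\[
f(\theta,y)=N\beta^\T Z+\sum_{i=0}^{N-1}\log(1+i\varsigma)-(N+1/\varsigma)\log(1+\varsigma e^{\beta^\T Z}y).
\]

Take either design of \S\,\ref{sec:tm}. Condition \ref{c:smooth} holds because $N$ has an exponential moment. Condition \ref{c:bv} holds with $r=0$ and
\[
m(t)\d\mu(t)=-E\left\{\varsigma e^{2\beta^\T Z}/(1+\varsigma e^{\beta^\T Z}t)\right\}\pr(X_K\in\d t).
\]
The measure $\Xi$ is as in \S\,\ref{sec:tm}, with $\pr(s<T\le t)$ replaced by $(t-s)E(e^{\beta^\T Z})$. Hence Conditions \ref{c:pos} and \ref{c:short} hold, although $m\le0$.

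To check \eqref{eq:id}, multiply it by the count up to $X_1$ and take the expectation given $Z$ and the examinations. For bounded $a$ this differentiates the conditional mean of that count, and gives $e^{\beta^\T Z}\{h_\beta^\T ZX_1+A(X_1)\}$, where $h=(h_\beta^\T,h_\varsigma)^\T$. The identity extends to $\cH$ by convergence in probability. So $h_\beta=0$ and $x=0$. Then $h_\varsigma=0$, because the score for $\varsigma$ is not zero.

Thus the efficient information for $(\beta,\varsigma)$ is positive definite. All the conclusions of \S\,\ref{sec:tm} about eigenvalues and functionals hold with $p_T$ replaced by the constant $E(e^{\beta^\T Z})$. The frailty variance does not enter the leading term of $\lambda_n$.

\subsection{Regression models with missing covariates}
Let an outcome $Y$ have density $p_\theta(y\mid Z)$, where $Z=(Z_1,Z_2)$ has law $\eta$, dominated by a product measure, and $Z_2$ is missing at random. If $Z_1$ is continuous, an incomplete case confines $Z$ to an $\eta$-null set. Its likelihood is then not of the form \eqref{eq:mao}.

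It is of the form \eqref{eq:lik}, with $f=0$, $N=1$ and $k_1(z;\theta)=p_\theta(Y\mid z)$. The window $\Pi_1$ is the conditional law of $Z$ given the data. Under Condition \ref{c:smooth}, Theorem \ref{thm:formula} gives $\bar\gamma=1$ and
\[
\int\gamma a^2\d\eta\le E(Ba)^2\le\int a^2\d\eta ,
\]
where $\gamma(z)$ is at least the probability of a complete case given $Z=z$. This recovers the familiar invertibility of $B^*B$ when that probability is bounded away from zero \citep{rrz}, without requiring the nonmultiplicative part to be compact.

\section{Remarks}
To apply the results, one first takes out of the likelihood each factor that vanishes with the length of an observed interval; these factors are the windows. Differentiating what remains gives $m$ and $r$, and the law of the windows gives $\gamma$, $J$ and $\sigma$. If Conditions \ref{c:smooth}--\ref{c:pos} hold, positivity of the efficient information reduces to equation \eqref{eq:id}, and no integral equation has to be solved.

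Lemma \ref{lem:points} and Theorem \ref{thm:formula} hold on general spaces, whereas Theorems \ref{thm:range} and \ref{thm:spec} concern an interval. For mixtures with a smooth kernel both multipliers vanish. Theorem \ref{thm:spec}(a) then gives only $\lambda_n=o(n^{-2})$, and we do not describe the closure of $B\dot H$. Finally, our results are about information bounds. Whether maximum likelihood attains them is a separate question that we have not addressed.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:points}]
Identify the space with a Borel subset of $[0,1)$. Fix a Borel set $S$. Let $S_{ni}$ be its intersections with the dyadic intervals of length $2^{-n}$, and put $L_{ni}=L(I_{S_{ni}})$. By linearity, $\sum_i|L_{ni}|\le Y/\epsilon$. Let $e_{ij}$ be independent random signs, independent of the data. For small real $z$ and $k\in\{1,2\}$, put
\[
b_n=\sum_iI_{S_{ni}}\sum_{j=1}^k(ze_{ij}-\log\cosh z).
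\]
The values of $e^{b_n}$ on different cells are independent and bounded, with mean one. As $\eta$ is nonatomic, $\sum_i(\int_{S_{ni}}|g|\d\eta)^2\to0$. Hence $\int ge^{b_n}\d\eta\to\int g\,\d\eta$ in probability. The likelihood ratio of $e^{b_n}\d\eta$ against $\d\eta$ has mean one, so dominated convergence gives $E\{e^{L(b_n)}\}\to1$. For probability measures, apply the same argument to $b_n-\log\int e^{b_n}\d\eta$; the subtracted constant tends to zero in probability.

The average of $e^{L(b_n)}$ over the signs is $F_n(z)^k$, where
\[
F_n(z)=(\cosh z)^{-L(I_S)}\prod_i\cosh(zL_{ni}).
\]
Taking $k=1$ and $k=2$ shows that $E\{F_n(z)-1\}^2\to0$. Along a subsequence, therefore, almost surely
\[
\sum_i\log\cosh(zL_{ni})\to L(I_S)\log\cosh z\quad\mbox{for all small rational }z .
\]
The left sides are analytic and uniformly bounded on the complex disc $|z|<\min(1,\epsilon/Y)$. By Vitali's theorem their Taylor coefficients converge. The coefficients of $z^2$, $z^4$ and $z^6$ in $\log\cosh z$ are nonzero, so $\sum_iL_{ni}^{2j}\to L(I_S)$ for $j=1,2,3$. It follows that
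\begin{equation}\label{eq:01}
\sum_iL_{ni}^2(1-L_{ni}^2)^2\to0 .
\end{equation}
By \eqref{eq:01}, the squares $L_{ni}^2$ that are at most $1/2$ have a sum tending to zero. The others are bounded in number and tend to one. Hence $L(I_S)=\lim\sum_iL_{ni}^2$ is almost surely a nonnegative integer.

If $S_n\downarrow\emptyset$, the likelihood ratio argument with $b_n=\epsilon I_{S_n}/2$ gives $E\exp\{\epsilon L(I_{S_n})/2\}\to1$. So $L(I_{S_n})\downarrow0$ almost surely. As in the construction of regular conditional distributions, there is then a finite random measure whose value on each $S$ is almost surely $L(I_S)$. It is integer valued on the dyadic intervals. By \eqref{eq:01} with $S$ the whole space, it gives mass zero or one to all sufficiently short dyadic intervals. It is therefore a sum of unit masses at distinct points. Uniform approximation extends the representation from simple to bounded functions.
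\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
In the submodel of Condition \ref{c:smooth}, the log-likelihood is
\[
f\left\{\theta,\int g(1+ta+t'b)\d\eta\right\}+\sum_i\log\int k_i\dot\eta\,\d\nu_i+\sum_i\log(1+t\Pi_ia+t'\Pi_ib).
\]
Its first derivatives at the truth are the stated $\dot l$ and $Ba$. Its mixed derivative in $(t,t')$ is
\[
\iint g(u)^\T\ddot fg(v)a(u)b(v)\d\eta(u)\d\eta(v)-\sum_i(\Pi_ia)(\Pi_ib).
\]
Since $\partial\Pi_ia/\partial\theta={\rm cov}_{\Pi_i}(s_i,a)$, its mixed derivative in $(\theta,t)$ is $\int\dot\phi a\,\d\eta+\sum_i{\rm cov}_{\Pi_i}(s_i,a)$. The second Bartlett identity and Fubini's theorem give the two covariance formulas.

The identity $E(Ba)=0$ reads $E\sum_i\Pi_ia=-\int E(\phi)a\,\d\eta$. This proves \eqref{eq:gbar} when $\dot H=L_2(\eta)$. When $\dot H=L_2^0(\eta)$, apply it to $a-\int a\,\d\eta$ for an arbitrary bounded $a$, and use $\sum_i\Pi_i1=N$. The upper bound on $\Gamma(a,a)$ is Jensen's inequality. The lower bound follows by keeping only the point masses.
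\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
We have $\phi(u)=\Phi[u,\tau]$, so $\bar\gamma$ is bounded. Hence $\|a\|_\cH\le C\|a\|$, and the bounded elements of $\dot H$ are dense in $\cH$. For such elements, Fubini's theorem gives $\int g_ka\,\d u=\int A\,\d G_k$. Theorem \ref{thm:formula} then yields \eqref{eq:Bx} and
\begin{equation}\label{eq:R}
E(Ba)^2=\Gamma(a,a)+\iint A(s)A(t)\d R(s,t),
\end{equation}
which is \eqref{eq:form}. Its right side is at most $C\|a\|_\cH^2$, so $B$ and \eqref{eq:form} extend to $\cH$ by continuity. The right side of \eqref{eq:Bx} has mean absolute value at most $C\int|A|\d\mu+\{E(N)\Gamma(x)\}^{1/2}$, so \eqref{eq:Bx} extends too.

Assume Condition \ref{c:pos}. It suffices to show that every bounded sequence $x_n=(a_n,A_n)$ in $\cH$ with $Bx_n\to0$ has a convergent subsequence. For then the unit ball of the kernel is compact, and $B$ is bounded below on the orthogonal complement of the kernel. Pass to a weakly convergent subsequence and subtract its limit, which is in the kernel. We may thus assume that $x_n\to0$ weakly, and so $A_n\to0$ weakly in $L_2(\mu)$.

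Let $D$ be an interval of the partition on which $\gamma\ge c_0$, and suppose that $\mu(D)>0$. For $a\in\dot H$,
\[
\int_Da^2\d u\le\|a\|_\cH^2/c_0,\qquad\inf_DA^2\le\|a\|_\cH^2/\mu(D).
\]
By the Arzel\`a--Ascoli theorem, $x\mapsto AI_D$ is compact from $\cH$ to $L_2(\mu)$. Hence $\int_DA_n^2\d\mu\to0$. Weak convergence also gives $A_n(t_i)^2\mu\{t_i\}\to0$ at each partition point. On the rest of $[0,\tau]$, the bounded function $\gamma_1^M$ is at least $c_0$.

Now drop $\int\gamma a_n^2\d u$ from \eqref{eq:form}, replace $J$ by $\min(J,M)$, and expand the square. The operators with kernels $r$ and $\min(J,M)$ are compact, so their forms tend to zero along $A_n$. This gives
\[
E(Bx_n)^2\ge\int\gamma_1^MA_n^2\d\mu+o(1)\ge c_0\int A_n^2\d\mu+o(1).
\]
Thus $A_n\to0$ in $L_2(\mu)$. Returning to \eqref{eq:form}, we get $\Gamma(x_n)\to0$, and so $x_n\to0$ in $\cH$.
\end{proof}

The proof of Theorem \ref{thm:spec} uses a weighted form of a standard approximation bound \citep{bs80}.

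\begin{lemma}\label{lem:nodes}
Let $\omega$ be a measure on $(0,\tau)$ carried by a union $D$ of $k$ closed intervals, and let $\epsilon\in(0,1]$. Put $M_1=\int_D\Delta^{\epsilon-1}\d t$, and suppose that $M_2=\int\Delta^{1-\epsilon}\d\omega<\infty$. For each $n\ge1$, there is a subspace of $L_2^0$ of codimension at most $2n+2k$ on which $\int A^2\d\omega\le M_1M_2n^{-2}\|a\|^2$.
\end{lemma}
\begin{proof}
Take as nodes the endpoints of the intervals, the point $\tau/2$, and the $n-1$ quantiles of each of the measures $I_D\Delta^{\epsilon-1}\d t$ and $\Delta^{1-\epsilon}\d\omega$. Each open cell between nodes has masses at most $M_1/n$ and $M_2/n$ under these measures. Require $A$ to vanish at the nodes. Let $t$ lie in a cell $D'\subset D$, and let $t'$ be the end of $D'$ at which $\Delta$ is smaller. Since $\Delta^{\epsilon-1}\ge\Delta(t)^{\epsilon-1}$ between $t'$ and $t$,
\[
A(t)^2\le|t-t'|\int_{D'}a^2\d u\le\Delta(t)^{1-\epsilon}\frac{M_1}n\int_{D'}a^2\d u .
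\]
Integrate with respect to $\omega$ and sum over the cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
\emph{Preliminaries.} Restricting a form to $L_2^0$ shifts the index of $\lambda_n$ by at most one. So we work on $L_2^0$, where $A(t)^2\le\Delta(t)\|a\|^2$. Formula \eqref{eq:R} uses only part (a) of Condition \ref{c:bv}.

For a bounded quadratic form $Q$ and $\lambda>0$, let $\cN(\lambda,Q)$ be the least codimension of a subspace on which $Q(a)\le\lambda\|a\|^2$. It equals the number of max-min values of $Q$ above $\lambda$. Intersecting subspaces gives
\begin{equation}\label{eq:fan}
\cN(\lambda+\lambda',Q+Q')\le\cN(\lambda,Q)+\cN(\lambda',Q').
\end{equation}
Let $y(\lambda)$ be regularly varying at zero with index $-1/\alpha$. Write $N^+(Q)$ and $N^-(Q)$ for the upper and lower limits of $\cN(\lambda,Q)/y(\lambda)$ as $\lambda\downarrow0$. By \eqref{eq:fan}, for $0<\delta<1$,
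\begin{equation}\label{eq:pert}
N^\pm(Q+Q')\le(1-\delta)^{-1/\alpha}N^\pm(Q)+\delta^{-1/\alpha}N^+(Q').
\end{equation}
Hence $N^\pm(Q_j)\to N^\pm(Q)$ whenever $N^+(Q-Q_j)$ and $N^+(Q_j-Q)$ both tend to zero.

If $S$ is a symmetric signed measure, then $|\iint A(s)A(t)\d S|\le\int A^2\d\omega$, where $\omega$ is the marginal of $|S|$. For any form with $|Q(a)|\le\int A^2\d\omega$, Lemma \ref{lem:nodes} gives
\begin{equation}\label{eq:small}
\limsup_{\lambda\downarrow0}\lambda^{1/2}\cN(\lambda,\pm Q)\le2(M_1M_2)^{1/2}.
\end{equation}

\emph{Part (a).} Take $y(\lambda)=\lambda^{-1/2}$, and take $\epsilon$ from \eqref{eq:tame}. On $L_2^0$ we may expand the square in \eqref{eq:form}:
\[
E(Ba)^2=\int\gamma_1A^2\d\mu+\iint\{r(s,t)-J(s,t)\}A(s)A(t)\d\mu(s)\d\mu(t).
\]
The integrals are over $(0,\tau)$ and converge absolutely by \eqref{eq:tame}.

The kernel $r-J$ is integrable with respect to $\{\Delta(s)^{1-\epsilon}+\Delta(t)^{1-\epsilon}\}\d\mu(s)\d\mu(t)$. In that $L_1$ space it is a limit of symmetric finite combinations of indicators of rectangles, whose forms have finite rank. By \eqref{eq:pert} and \eqref{eq:small}, the double integral does not affect $N^\pm$.

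Next consider the singular part of $\gamma_1\d\mu$. Up to a remainder with arbitrarily small $M_2$, it is carried by a compact Lebesgue-null set. That set can be covered by finitely many intervals with arbitrarily small $M_1$. So the singular part does not affect $N^\pm$ either.

It remains to treat the form $\int zA^2\d t$ with $z=\gamma_1\dot\mu$. Suppose first that $z$ is a step function, with value $z_i$ on an interval of length $\ell_i$. Requiring $A$ to vanish at the breakpoints imposes finitely many constraints. It splits the form into a direct sum with eigenvalues $z_i\ell_i^2/(\pi j)^2$, $j\ge1$. Hence
\begin{equation}\label{eq:krein}
N^\pm=\pi^{-1}\int\max(z,0)^{1/2}\d t .
\end{equation}
A general $z$ is a limit of step functions $z'$ in $L_1(\Delta^{1-\epsilon}\d t)$, and
\[
\left(\int|z-z'|^{1/2}\d t\right)^2\le\int\Delta^{\epsilon-1}\d t\int|z-z'|\Delta^{1-\epsilon}\d t .
\]
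Together with \eqref{eq:pert} and \eqref{eq:small}, this extends \eqref{eq:krein} to $z$. The same argument applies to $-E(Ba)^2$, for which $\cN=0$, and shows that $z\ge0$ almost everywhere. Inverting the asymptotics of $\cN$ proves (a).

\emph{Part (b).} Put $\bar\sigma(n)=\int\min\{1,(nw)^{-2}\}\d\rho(w)$. Then $n^2\bar\sigma(n)\to\infty$, and $j^{-2}\bar\sigma(n)\le\bar\sigma(jn)\le\bar\sigma(n)$ for $j\ge1$. Write $\bar a(s,w)$ for the average of $a$ over $[s,s+w]$, with $\bar a(s,0)=a(s)$, and put
\[
Q_1(a)=\iint_{s+w\le\tau}\bar a(s,w)^2c(s,w)\,\d s\,\d\rho(w).
\]
By \eqref{eq:R}, \eqref{eq:tame} and Lemma \ref{lem:nodes}, the $n$th max-min values of $\pm\{E(Ba)^2-Q_1(a)\}$ are at most $Cn^{-2}$. By \eqref{eq:fan}, it is enough to prove (b) for $Q_1$.

The windows with $w\le1/n$ contribute at most $C\rho[0,1/n]\|a\|^2$ to $Q_1(a)$. The others contribute at most $\int A^2\d\omega$, where $\omega$ has mass at most $C\int_{w>1/n}w^{-2}\d\rho$. By Lemma \ref{lem:nodes} with $\epsilon=1$, we get $Q_1(a)\le C\bar\sigma(n)\|a\|^2$ on a subspace of codimension at most $2n+2$. This is the upper bound.

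For the lower bound, choose an interval $D$ and $w_0,c_1>0$ such that every window of length at most $w_0$ that meets $D$ lies in $[0,\tau]$ and has $c\ge c_1$. For $a$ supported in $D$, we then have $Q_1(a)\ge c_1Q_0(a)$, where
\[
Q_0(a)=\int_{[0,w_0]}\int_{-\infty}^\infty\bar a(s,w)^2\,\d s\,\d\rho(w).
\]
Cut $D$ into $n$ cells of length $\ell$, and let $a_1,\dots,a_n$ be the normalized Haar functions of these cells. On their span, $\int A^2\d t\le\ell^2\|a\|^2$, and so $\int\bar a(s,w)^2\d s\le\min(1,4\ell^2/w^2)\|a\|^2$. Thus the matrix of $Q_0$ in this basis has norm at most $C\bar\sigma(n)$.

By scaling, $\int\bar a_i(s,w)^2\d s=\varphi(w/\ell)$ for a fixed function $\varphi$. This function is continuous and positive on $[0,\infty)$, and $\varphi(z)$ is a constant multiple of $z^{-2}$ for $z\ge1$. Also, the part of $\bar\sigma(n)$ coming from $w>w_0$ is $O(n^{-2})$. So, for large $n$, every diagonal entry of the matrix is at least $c_2\bar\sigma(n)$, with $c_2>0$. Comparing the trace with the norm shows that at least $c_2n/(2C)$ eigenvalues exceed $c_2\bar\sigma(n)/2$. This is the lower bound.

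\emph{Part (c).} Here $\rho\{0\}=\lim_{\xi\to\infty}\sigma(\xi)=0$. By Fatou's lemma, the average of
\[
\xi^2\sigma(\xi)=2\int w^{-2}\{1-\cos(\xi w)\}\d\rho(w)
\]
over $[z,2z]$ tends to infinity with $z$. By the uniform convergence theorem for regularly varying functions, $\xi^2\sigma(\xi)\to\infty$. Let $y(\lambda)$ be an asymptotic inverse of $\sigma$ \citep[\S\,1.5]{bgt}. It is regularly varying with index $-1/\alpha$, and $\lambda^{-1/2}=o\{y(\lambda)\}$. Hence, by \eqref{eq:small}, for every $w_0>0$ the form $E(Ba)^2$ has the same values of $N^\pm$ as the form $Q^{w_0}$ obtained from $Q_1$ by keeping only $w\le w_0$. Restricting $\rho$ to $[0,w_0]$ changes $\sigma$ into a function $\sigma^{w_0}=\sigma+O(\xi^{-2})\sim\sigma$.

On a circle of length $\ell$, consider the form $\int_{[0,w_0]}\int\bar a(s,w)^2\d s\,\d\rho(w)$. Fourier series diagonalize it, with eigenvalues $\sigma^{w_0}(2\pi j/\ell)$, $j\in\mathbb Z$. So, for a constant $z\ge0$, this form multiplied by $z$ has
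\begin{equation}\label{eq:circle}
N^\pm=\ell z^{1/\alpha}/\pi .
\end{equation}

Cut $[0,\tau]$ into $k$ intervals $D_i$ of length $\ell$, and take $w_0<\ell/2$. Let $P_i$ be the circle form obtained by joining the ends of $D_i$. Let $c_i^-$ and $c_i^+$ be the infimum and supremum of $c(s,w)$ over the points of its domain with $s\in D_i$ and $w\le\ell$. Then
\[
\sum_ic_i^-P_i-CQ'\le Q^{w_0}\le\sum_ic_i^+P_i+CQ'',
\]
where $C=\sup c$, the form $Q'$ collects the windows that cross a join, and $Q''$ collects those that cross a cut. Each of $Q'$ and $Q''$ is a direct sum of at most $k$ forms. Each summand involves $a$ only on an arc of length $2w_0$, and is at most the circle form on that arc. By \eqref{eq:circle}, $N^+(Q')$ and $N^+(Q'')$ are at most $2kw_0/\pi$.

Apply \eqref{eq:pert}, and let $w_0\to0$ and then $\delta\to0$. For the form $E(Ba)^2$ this gives
\[
\frac\ell\pi\sum_i(c_i^-)^{1/\alpha}\le N^-\le N^+\le\frac\ell\pi\sum_i(c_i^+)^{1/\alpha}.
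\]
Letting $k\to\infty$, we obtain $\cN(\lambda)\sim\pi^{-1}y(\lambda)\int_0^\tau c(t,0)^{1/\alpha}\d t$ for that form. By regular variation, this is equivalent to (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fun}]
The operator $(h,x)\mapsto h^\T\dot l+Bx$ is one-to-one. Its range is the sum of a closed space and a finite-dimensional one, so it is closed. Hence $E(h^\T\dot l+Bx)^2\asymp|h|^2+\|x\|_\cH^2$. The information bound is therefore finite if and only if
\begin{equation}\label{eq:dual}
\left|\int va\,\d u\right|\le C\|a\|_\cH\qquad(a\in\dot H).
\end{equation}

For $F$ in the Sobolev space $H^1(\mathbb R)$, put
\begin{align*}
\|F\|_\sigma^2&=\int F^2\d s+\iint\left\{\frac{F(s+w)-F(s)}w\right\}^2\d s\,\d\rho(w)\\
&=\frac1{2\pi}\int\{1+\xi^2\sigma(\xi)\}|\hat F(\xi)|^2\d\xi ,
\end{align*}
where the quotient is $F'(s)$ at $w=0$. Let $\zeta$ be smooth, with compact support in $O$, and equal to one near $D$. Choose $w_0>0$ such that the windows of length at most $w_0$ that meet the support of $\zeta$ lie in $O$ and have $c$ bounded away from zero. We claim that
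\begin{equation}\label{eq:local}
\|\zeta A\|_\sigma\le C\|a\|_\cH\quad(a\in\dot H),\qquad
\|(\zeta F)'\|_\cH\le C\|F\|_\sigma\quad\{F\in H^1(\mathbb R)\}.
\end{equation}
Both inequalities use the finiteness of $\rho$ and the bound
\[
|(\zeta F)(s+w)-(\zeta F)(s)|\le C|F(s+w)-F(s)|+Cw|F(s)|,
\]
whose left side vanishes unless the window meets the support of $\zeta$. For the first inequality, apply this bound to $A$ when $w\le w_0$. The windows with $w>w_0$ contribute at most $C\int(\zeta A)^2\d s\le C\int A^2\d\mu$. For the second, the bound controls the contribution of $\Xi_1$. The assumptions on $O$ show that $\mu$ and $\Xi_0$ contribute at most $C\int F^2\d s$.

Since $A(0)=0$, and $v$ is constant to the left and zero to the right of $D$,
\[
\int va\,\d u=\int v(\zeta A)'\d u=-\langle v',\zeta A\rangle .
\]
Likewise $(\zeta F)'\in L_2^0$ and $\int v(\zeta F)'\d u=-\langle v',F\rangle$. By \eqref{eq:local}, inequality \eqref{eq:dual} holds if and only if $|\langle v',F\rangle|\le C\|F\|_\sigma$ on $H^1(\mathbb R)$. By Plancherel's theorem, this is the stated integral condition. For $v(u)=I(u\le t)$ we have $|\widehat{v'}|=1$.
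\end{proof}

\begin{thebibliography}{99}
\bibitem[Bickel et~al.(1993)]{bickel} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Bingham et~al.(1987)]{bgt} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem[Birg\'e(1999)]{birge} Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view. \emph{Math. Methods Statist.} 8, 285--298.
\bibitem[Birman and Solomyak(1980)]{bs80} Birman, M. Sh. and Solomyak, M. Z. (1980). \emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory}. Amer. Math. Soc. Transl. Ser. 2, 114.
\bibitem[Escanciano(2016)]{esc} Escanciano, J. C. (2016). Semiparametric identification and Fisher information. arXiv:1609.06421.
\bibitem[Fukushima et~al.(2011)]{fot} Fukushima, M., Oshima, Y. and Takeda, M. (2011). \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.
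\bibitem[Geskus and Groeneboom(1999)]{gg99} Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.} 27, 627--674.
\bibitem[Groeneboom and Wellner(1992)]{gw92} Groeneboom, P. and Wellner, J. A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\bibitem[Gu et~al.(2022)]{gu} Gu, Y., Zeng, D., Heiss, G. and Lin, D. Y. (2022). Maximum likelihood estimation for semiparametric regression models with interval-censored multi-state data. arXiv:2209.07708.
\bibitem[Huang(1996)]{huang} Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\bibitem[Huang and Wellner(1997)]{hw97} Huang, J. and Wellner, J. A. (1997). Interval censored survival data: a review of recent progress. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, 123--169. Springer.
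\bibitem[Kac and Krein(1974)]{kk74} Kac, I. S. and Krein, M. G. (1974). On the spectral functions of the string. \emph{Amer. Math. Soc. Transl. Ser. 2} 103, 19--102.
\bibitem[Kesten(1969)]{kesten} Kesten, H. (1969). Hitting probabilities of single points for processes with stationary independent increments. \emph{Mem. Amer. Math. Soc.} 93.
\bibitem[Mao(2018)]{mao} Mao, L. (2018). A unified approach to calculation of information operators in semiparametric models. arXiv:1810.06138, version of October 2018.
\bibitem[P\'erez-Izquierdo(2026)]{perez} P\'erez-Izquierdo, T. (2026). Semiparametric Fisher information in models parametrized by a normed space. arXiv:2604.00655.
\bibitem[Robins et~al.(1994)]{rrz} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\bibitem[van der Vaart(1991)]{vdv91} van der Vaart, A. W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.
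\bibitem[van der Vaart(1998)]{vdv98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wellner and Zhang(2007)]{wz07} Wellner, J. A. and Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. \emph{Ann. Statist.} 35, 2106--2142.
\bibitem[Widom(1963)]{widom} Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295.
\bibitem[Zeng and Lin(2010)]{zl10} Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. \emph{Statist. Sinica} 20, 871--910.
\bibitem[Zeng et~al.(2016)]{zml16} Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. \emph{Biometrika} 103, 253--271.
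\end{thebibliography}

\end{document}
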